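# Approximation Thresholds for Counting-Transition Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A counting-transition model charges a state sequence for every variable that changes value. Fern [2005] proved that inference for these models is NP-complete even when single-state minimization (SSM) is efficient. We determine how well it can be approximated. Suppose there are $n$ binary state variables and costs are non-negative. If SSM remains efficient when unary costs are added, as it does under variable elimination, we give a deterministic polynomial-time $(n+1)/2$-approximation for sequences of any length. Under the same assumption, the ratio $n/2-n^{2/3+\varepsilon}$ is NP-hard to achieve, even for two observations. If only ordinary SSM is efficient, the best ratio is exactly $n$ unless P=NP. The leading-order thresholds extend to every fixed finite domain and to non-decreasing concave functions of the number of changes.

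## 1 Introduction

We study sequential inference over exponentially large state spaces, given a solver that finds the best single state for a block of observations. Fern [2005] showed that such an SSM solver gives exact inference when all state changes have the same cost. His Theorem 1 shows that inference becomes NP-complete when the cost is proportional to the number of changed variables. That theorem leaves open how close to optimal one can get. The strongest related lower bounds we know are factors of the form $n^{1-\varepsilon}$ for multistage matching [Gupta *et al.*, 2014; Bampis *et al.*, 2018].

We find the approximation threshold, including its leading constant. The constant depends on whether the solver accepts additional unary costs, a task we call *biased SSM*. Table 1 lists the results. All of our hardness results use only two observations, and each implies the hardness in Fern's theorem.

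| Efficient solver | Domain size | Ratio achieved | NP-hard to beat |
|---|---|---|---|
| SSM | any fixed $q\ge2$ | $n$ | $n$ |
| biased SSM | any fixed $q\ge2$ | $\beta=(1-\frac1q)n+\frac12$ | $(1-\varepsilon)\beta$ |
| biased SSM | $q=2$ | $(n+1)/2$ | $n/2-n^{2/3+\varepsilon}$ |

*Table 1: Results for counting-transition models with $n$ state variables and non-negative costs. Here $\varepsilon>0$ is an arbitrarily small constant.*

Section 2 defines a family of models that contains both the simple-transition and counting-transition models. In Section 3, we give an inference algorithm that combines a linear program over segmentations with a random walk. In Section 4, we prove the matching lower bounds, using costs made of bounded-arity constraints. Section 5 sharpens the bound for binary variables and gives a version for black-box solvers that needs no complexity assumption. Section 6 discusses earlier work and the techniques we borrow.

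## 2 Problem Setup

We follow the terminology of Fern [2005]. A *state* is a vector $s\in D^n$ with $j$'th entry $s^{(j)}$, where $D=\{0,\ldots,q-1\}$ for a fixed $q\ge2$. Inference maps an observation sequence (*o-sequence*) $O=(o_1,\ldots,o_T)$ to a state sequence (*s-sequence*) $S=(s_1,\ldots,s_T)$. We write $H$ for Hamming distance, and $H(A,B)$ for the least distance between members of sets $A$ and $B$. The number of indices $i$ with $s_{i-1}\ne s_i$ is $\mathrm{TRANS}(S)$.

**Concave-Transition Models.** Fix a non-decreasing concave function $g$ on the non-negative integers with $g(0)=0<g(1)$. We assume that $g(h)$ is rational and computable in time polynomial in $h$, and we extend $g$ to $[0,\infty)$ by linear interpolation. The cost of $S$ is

$$C(S|O)=\sum_{1\le i\le T}C_a(s_i|o_i)+\sum_{1<i\le T}g\big(H(s_{i-1},s_i)\big),\tag{1}$$

and $C^*(O)$ is its minimum over $S$. The atemporal cost $C_a$ is integer-valued and can be evaluated in polynomial time. An algorithm has *ratio* $\rho$ if its output always costs at most $\rho\,C^*(O)$. Statements about ratios assume $C_a\ge0$.

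**Example 1.** *The choice $g(h)=K\min(h,1)$ gives the simple-transition model, and $g(h)=Kh$ gives the counting-transition model. Truncated counts lie between these, as does a fixed charge per transition plus a charge per changed variable.*

**Two Kinds of SSM.** Given an o-sequence, *SSM* asks for a state minimizing $\sum_i C_a(s|o_i)$. *Biased SSM* also receives rational numbers $\theta_j(\alpha)$, for $j\le n$ and $\alpha\in D$, and asks for a state minimizing

$$\sum_i C_a(s|o_i)+\theta(s),\qquad\text{where }\theta(s)=\sum_{j}\theta_j(s^{(j)}).$$

A family of models *allows efficient (biased) SSM* if one polynomial-time algorithm solves the problem for all its members and all o-sequences. Unary terms add no edges to a graphical model. Hence a family whose SSM problem is solved by variable elimination, as in Fern's hardness proof, allows efficient biased SSM.

Throughout the paper,
$$\beta=\Big(1-\frac1q\Big)n+\frac12 .$$

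## 3 Inference for Concave-Transition Models

**A Baseline.** Fern's SSM-DP algorithm solves simple-transition models exactly with $O(T^2)$ SSM calls. Run it with transition cost $K=g(n)$. This overestimates the cost of each transition by between $0$ and $g(n)-g(1)$. So its output $\hat S$ satisfies

$$C(\hat S|O)\le C(S|O)+\big(g(n)-g(1)\big)\,\mathrm{TRANS}(S)\quad\text{for every }S.\tag{2}$$

When $C_a\ge0$ we have $C(S|O)\ge g(1)\,\mathrm{TRANS}(S)$, so the ratio is $g(n)/g(1)$. We now show that biased SSM lets us replace $n$ by $\beta$.

**The Segment Graph.** Form a directed acyclic multigraph with a source at position $0$ and a sink at position $T$. For $1\le i<T$ and $1\le h\le n$, add an *inner node* $(i,h)$ at position $i$. This node declares that $h$ variables change after observation $i$. Its charge is

$$\kappa(i,h)=g\big(\beta+(h-1)/2\big),$$

and the sink has charge $0$. For all nodes $u,v$ at positions $i<i'$ and every state $s$, include an arc $(u,v,s)$ of cost $\kappa(v)+\sum_{i<t\le i'}C_a(s|o_t)$.

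A source-to-sink path $\omega$ describes an s-sequence, in which the arc $(u,v,s)$ labels observations $i+1,\ldots,i'$ by $s$. Let $V(\omega)$ be the total cost of its arcs. We do not require the declarations on a path to be true. Instead, we constrain distributions over paths.

Let $F(\omega)$ be the 0/1 vector whose coordinate $(u,v,j,\alpha)$ indicates that $\omega$ uses an arc $(u,v,s)$ with $s^{(j)}=\alpha$. This vector has polynomial dimension, and $\omega$ can be read off from it. For a vector $y$ with these coordinates and an inner node $v$, define

$$L_{v,j,\alpha}=\sum_u y_{u,v,j,\alpha},\qquad R_{v,j,\alpha}=\sum_w y_{v,w,j,\alpha},\qquad m_v=\sum_\alpha L_{v,1,\alpha}.$$

A distribution $\lambda$ over paths is *feasible* if $y=\mathbb E_\lambda F(\omega)$ satisfies

$$\frac12\sum_{j,\alpha}\big|L_{v,j,\alpha}-R_{v,j,\alpha}\big|\le h\,m_v\qquad\text{for each inner node }v=(i,h).\tag{3}$$

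Here $m_v$ is the probability of visiting $v$. Given a visit, $L_{v,j,\cdot}/m_v$ and $R_{v,j,\cdot}/m_v$ are the distributions of variable $j$ just before and just after $v$. Thus (3) says that their total variation distances sum to at most $h$.

**Lemma 1.** *Given a biased SSM solver, one can compute in polynomial time a feasible distribution $\lambda$, of polynomial support, that minimizes $\mathbb E_\lambda V(\omega)$ among all feasible distributions.*

**Proof:** We use the following facts from Grötschel *et al.* [1988, Lemma 6.2.4, Theorems 6.4.9 and 6.5.11]. The encoding lengths of the vertices and of the defining inequalities of a rational polytope are polynomially related. Given a bound on either length, exact linear optimization and exact separation are polynomial-time equivalent. Given either procedure, any rational point of the polytope can be decomposed in polynomial time into a convex combination of vertices.

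Choose an integer $Z$ of polynomial bit length that exceeds every $V(\omega)$. Let $P$ be the convex hull of all points $(F(\omega),V(\omega))$ and $(F(\omega),Z)$. We first show how to minimize $c\cdot y+c_0t$ over $(y,t)\in P$.

If $c_0>0$, only points of the first kind matter. For each pair of nodes $u,v$, the best of the parallel arcs is found by one biased SSM call, with $\theta_j(\alpha)=c_{u,v,j,\alpha}/c_0$. If $c_0\le0$, only points of the second kind matter. The best arc then minimizes $\sum_jc_{u,v,j,s^{(j)}}$ and is found one variable at a time. In both cases, a shortest-path computation in an acyclic graph with $O(nT)$ nodes completes the optimization.

We can therefore separate over $P$. We can also separate over (3), by replacing each absolute value with its sign at the query point. The intersection is non-empty, since a path with a single arc satisfies (3). Compute a point $(y^*,t^*)$ of the intersection that minimizes $t$, and decompose it into vertices of $P$. Each vertex names a path $\omega$ and has last coordinate at least $V(\omega)$. This gives a feasible $\lambda$ with $\mathbb E_\lambda V\le t^*$.

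Conversely, every feasible distribution gives the point $(\mathbb EF,\mathbb EV)$ of the intersection. So $\lambda$ is optimal. □

**Rounding.** The paths in the support of $\lambda$ may change far more variables than they declare. We limit the damage by making the states on the two sides of each node independent.

**Lemma 2.** *Let $p,p'$ be distributions on $D$ at total variation distance $t$. Independent samples from $p$ and $p'$ differ with probability at most $1-1/q+t/2$.*

**Proof:** The positive and negative parts of $p-p'$ each have mass $t$, so $\|p-p'\|_2^2\le2t^2\le 2t$. Every distribution on $D$ has squared norm at least $1/q$. The samples therefore agree with probability

$$p\cdot p'=\Big\|\frac{p+p'}2\Big\|_2^2-\frac14\|p-p'\|_2^2\ \ge\ \frac1q-\frac t2.\qquad\square$$

Our algorithm, *SSM-LP*, computes $\lambda$ by Lemma 1 and collects the polynomially many states that occur on its paths. It then runs the Viterbi algorithm to minimize (1) over sequences of those states. Randomness is used only in the analysis.

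**Theorem 1.** *Given efficient biased SSM, SSM-LP runs in deterministic polynomial time and returns $\hat S$ such that*

$$C(\hat S|O)\le C(S|O)+\big(g(\beta)-g(1)\big)\,\mathrm{TRANS}(S)\quad\text{for every }S.$$

*If $C_a\ge0$, its ratio is at most $g(\beta)/g(1)$. For binary counting-transition models this is $(n+1)/2$.*

**Proof:** Fix $S$. Take the path whose arcs are the maximal constant runs of $S$ and whose inner nodes declare the true numbers of changes. The point mass on this path is feasible. At a transition of size $h$, the node charge exceeds the true cost by

$$g\big(\beta+(h-1)/2\big)-g(h)\ \le\ g(\beta+h-1)-g(h)\ \le\ g(\beta)-g(1).$$

The first step uses monotonicity, and the second uses concavity and $\beta\ge1$. Hence

$$\mathbb E_\lambda V\le C(S|O)+\big(g(\beta)-g(1)\big)\,\mathrm{TRANS}(S).$$

It remains to show that $C(\hat S|O)\le\mathbb E_\lambda V$. Let $\lambda(a)$ be the probability that a path drawn from $\lambda$ uses arc $a$. These numbers form a unit flow, with flow $m_v$ through each inner node $v$. Set $m_{\text{source}}=1$. Consider the random walk from the source that leaves each node $u$ along arc $a$ with probability $\lambda(a)/m_u$. By induction on position, it visits $v$ with probability $m_v$ and uses $a$ with probability $\lambda(a)$. Its expected atemporal cost and expected node charges therefore equal those under $\lambda$.

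Condition on the walk visiting $v=(i,h)$. The states $s$ and $s'$ on its entering and leaving arcs are then independent. Their $j$'th variables have distributions $L_{v,j,\cdot}/m_v$ and $R_{v,j,\cdot}/m_v$. Lemma 2 and (3) give

$$\mathbb E\,H(s,s')\le\Big(1-\frac1q\Big)n+\frac h2=\beta+\frac{h-1}2 .$$

By Jensen's inequality and monotonicity, $\mathbb E\,g(H(s,s'))\le\kappa(v)$.

Summing over nodes, the s-sequence described by the walk has expected cost at most $\mathbb E_\lambda V$. It uses only collected states, so the Viterbi output costs no more. The ratio follows as it did from (2). □

## 4 Hardness with Two Observations

Say that a family of models has *gap* $G(n)$ if a polynomial-time reduction maps 3-CNF formulas to instances from the family, with $T=2$ and $C_a\ge0$, such that

- satisfiable formulas give $C^*=g(1)$, and
- unsatisfiable formulas give $C^*\ge g(G(n))$.

Unless P=NP, no polynomial-time algorithm then has ratio below $g(G(n))/g(1)$ on that family. For counting transitions this ratio is $G(n)$.

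**Switch Models.** All of our lower bounds use one construction. Let $N=n-1$ and write a state as $(z,x)$, with $z\in D$ and $x\in D^N$. Let $\psi_A,\psi_B$ be non-negative integer functions on $D^N$ whose zero sets $A,B$ are non-empty. Put $M=\lceil g(n)\rceil$. The *switch model* has two possible observations, with costs

$$C_a(z,x\,|\,o_1)=\begin{cases}M\psi_A(x)&z=0\\ M&z\ne0,\end{cases}\qquad C_a(z,x\,|\,o_2)=\begin{cases}M\psi_B(x)&z=1\\ M&z\ne1.\end{cases}$$

No single state is charged by both $\psi_A$ and $\psi_B$. This keeps SSM easy, while sequential inference must compare $A$ with $B$.

**Lemma 3.** *Every switch model has the following properties.*

1. *$C^*(o_1,o_2)=g(1+H(A,B))$.*
2. *For any $a\in A$ and $b\in B$, each SSM problem is solved by $(0,a)$ or $(1,b)$.*
3. *Biased SSM is efficient if $k\psi_A+\theta$ and $k\psi_B+\theta$ can be minimized efficiently for all integers $k\ge0$ and unary costs $\theta$. When $\psi_A,\psi_B$ are 0/1-valued and efficiently computable, it suffices to minimize $\theta$ over $A$ and over $B$.*

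**Proof:** The sequence $((0,a),(1,b))$ with $a\in A$ and $b\in B$ costs $g(1+H(a,b))\le g(n)$. Every other sequence has atemporal cost at least $M\ge g(n)$. This proves part 1.

Suppose an o-sequence has $k_1$ copies of $o_1$ and $k_2$ copies of $o_2$. Every state pays at least $M\min(k_1,k_2)$, while $(0,a)$ pays $Mk_2$ and $(1,b)$ pays $Mk_1$. This proves part 2.

For part 3, try each value of $z$. Up to a constant, the remaining objective is $k_1M\psi_A+\theta$, or $k_2M\psi_B+\theta$, or just $\theta$. If $\psi_A$ is 0/1-valued, then $k\psi_A+\theta$ is minimized by the better of two points: a minimizer of $\theta$ over $A$, and an unconstrained minimizer of $\theta$. The same holds for $B$. □

**Ordinary SSM.** We first show that the baseline is optimal when biases are not available.

**Theorem 2.** *For every $q$ and $g$, some family that allows efficient SSM has gap $n$. Thus, unless P=NP, the best polynomial-time ratio under efficient SSM is exactly $g(n)/g(1)$.*

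**Proof:** Let $x$ consist of the variables of the formula and two further variables $\xi,\zeta$. A formula variable is read as true when it equals $1$. Let $\psi_A$ count the violated constraints among

$$(\xi=0)\to(x_j=0)\ \text{ for each }j,\qquad(\xi\ne0)\to\phi\ \text{ for each clause }\phi.$$

Let $\psi_B$ count the violated constraints among

$$(\zeta=1)\to(x_j=1)\ \text{ for each }j,\qquad(\zeta\ne1)\to\phi\ \text{ for each clause }\phi.$$

Since $0^N\in A$ and $1^N\in B$, SSM is efficient by Lemma 3. A satisfying assignment, extended by $\xi=1$ and $\zeta=0$, lies in $A\cap B$. If there is none, then $A=\{0^N\}$ and $B=\{1^N\}$, so $1+H(A,B)=n$. The matching upper bound is (2). □

**Biased SSM.** The last construction does not survive biases, since a bias could force $\xi=1$ and make the solver decide satisfiability. To match Theorem 1 we need sets $A$ and $B$ that are each easy to optimize over.

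We use the hardness of bounded-degree Label Cover [Arora *et al.*, 1998; Raz, 1998; Feige, 1998]. An instance is a bipartite graph $(U,W,E)$ with a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\ell:U\cup W\to\Sigma$ satisfies $e=(u,w)$ if $\pi_e(\ell(u))=\ell(w)$. For every $\eta>0$, there is a polynomial-time reduction from 3-SAT to instances whose alphabet size and maximum degree depend only on $\eta$. Satisfiable formulas give instances in which some labeling satisfies every edge. Unsatisfiable formulas give instances in which every labeling satisfies at most $\eta|E|$ edges.

**Theorem 3.** *For every $q$, $g$ and $\varepsilon\in(0,1)$, some family that allows efficient biased SSM has gap $(1-\varepsilon)\beta$. Its atemporal costs are sums of bounded-arity factors, and fixing one variable splits every biased SSM problem into independent problems of bounded size. Thus, unless P=NP, no polynomial-time algorithm has ratio below $(1-\varepsilon)\,g(\beta)/g(1)$ on this family.*

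**Proof:** Take a Label Cover instance with $\eta=\varepsilon/2$. Create a variable $x_{e,f}$ for each edge $e$ and each function $f:\Sigma\to D$, so that $N=|E|\,q^{|\Sigma|}$. By taking disjoint copies of the instance, we may assume $n\ge2/\varepsilon$.

Call $u\in U$ *consistent* if there is a label $a$ with $x_{e,f}=f(\pi_e(a))$ for all edges $e$ at $u$ and all $f$. Call $w\in W$ *consistent* if there is a label $b$ with $x_{e,f}=f(b)$ for all edges $e$ at $w$ and all $f$. Let $\psi_A$ and $\psi_B$ count the inconsistent vertices in $U$ and in $W$, respectively.

Each edge has exactly one endpoint in $U$. So the terms of $\psi_A$ depend on disjoint groups of variables, each of bounded size, and the same is true of $\psi_B$. Once $z$ is fixed, at most one of these two functions is active. Biased SSM is then solved by exhaustive search within each group.

The members of $A$ are exactly the encodings of labelings of $U$, and the members of $B$ are the encodings of labelings of $W$. Compare one of each. On a satisfied edge, they agree in all $q^{|\Sigma|}$ variables. On an unsatisfied edge, they differ in exactly a $1-1/q$ fraction, since that is the fraction of functions $f$ that separate two distinct labels.

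Hence $H(A,B)=0$ for a satisfiable formula. For an unsatisfiable one,

$$1+H(A,B)\ \ge\ 1+(1-\eta)\Big(1-\frac1q\Big)N\ \ge\ \Big(1-\frac\varepsilon2\Big)\Big(1-\frac1q\Big)n\ \ge\ (1-\varepsilon)\beta,$$

where the last step uses $\frac\varepsilon2(1-\frac1q)n\ge\frac12$. Lemma 3 gives the gap. Finally, $g((1-\varepsilon)\beta)\ge(1-\varepsilon)g(\beta)$ by concavity and $g(0)=0$. □

## 5 Sharper Bounds for Binary Variables

For $q=2$, we now reduce the slack in Theorem 3 from $\varepsilon\beta$ to a smaller power of $n$. The atemporal costs in this section are no longer sums of bounded-arity factors.

**Screening Sets.** Let $N$ be even and write $x\in\{\pm1\}^N$. Minimizing a unary cost is then the same as maximizing $c\cdot x$ for some rational vector $c$. Fix $a_0,b_0\in\{\pm1\}^N$ at distance $N/2$ and an integer $1\le r\le N$. Let $A_0$ contain the vectors within distance $r$ of $a_0$ or $-a_0$. Define $B_0$ in the same way from $b_0$. By the triangle inequality,

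$$1+H(A_0,B_0)\ge1+N/2-2r=\beta-2r.\tag{4}$$

To maximize $c\cdot x$ over either set, try both centers and make the most profitable flips, at most $r$ of them.

We will add further points to these sets. The next lemma says that a solver can ignore an added point unless the query is already correlated with it. Given $c$, let $\mu$ be the $r$'th largest of the numbers $|c_j|$. Define $\hat c\in[-1,1]^N$ by $\hat c_j=c_j/\max(|c_j|,\mu)$ if $\mu>0$, and by $\hat c=0$ otherwise.

**Lemma 4.** *If $x\in\{\pm1\}^N$ satisfies $c\cdot x>\max_{a\in A_0}c\cdot a$, then $\hat c\cdot x>r$. The same holds for $B_0$.*

**Proof:** Let $J$ index $r$ entries of $c$ of largest absolute value. One of $\pm a_0$ has non-negative inner product with $c$ on the coordinates outside $J$. Changing it on $J$ to agree with the signs of $c$ gives a member of $A_0$ of value at least $\sum_{j\in J}|c_j|$. So $c\cdot x>\sum_{j\in J}|c_j|$, which forces $\mu>0$.

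The vector $c-\mu\hat c$ vanishes outside $J$, and on $J$ its entries have absolute value $|c_j|-\mu$. Therefore

$$\sum_{j\in J}|c_j|\ <\ c\cdot x\ \le\ \mu\,(\hat c\cdot x)+\sum_{j\in J}|c_j|-r\mu .$$

This gives $\hat c\cdot x>r$. The proof for $B_0$ is identical. □

**Hiding Codewords.** If the added points are codewords, correlation is enough to recover them. We use the following result of Guruswami and Rudra [2008]. For every constant $\gamma>0$, and all $k$ and $\eta\in(0,1/2)$, there is a binary linear code that encodes $k$ bits into $O(k^3/\eta^{3+\gamma})$ bits. In time polynomial in $k$ and $1/\eta$, one can construct the code and list all codewords within relative distance $1/2-\eta$ of a given word.

**Theorem 4.** *For $q=2$, every $g$, and every $\varepsilon\in(0,1/3)$, some family that allows efficient biased SSM has gap $n/2-n^{2/3+\varepsilon}$.*

**Proof:** Fix a positive integer $p$ with $(2p+5)/(3p+5)<2/3+\varepsilon$. Let the formula have $k$ variables, where by padding $k$ is sufficiently large. Take the code above with $\gamma=1/p$ and $\eta=k^{-p}$. Its length is $O(k^{3p+4})$, and hence at most $k^{3p+5}$. Repeat each codeword an even number of times to obtain a length $N$ between $k^{3p+5}$ and $3k^{3p+5}$.

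Set $r=\lceil2\eta N\rceil$. Then $r=O(k^{2p+5})$, so $2r\le n^{2/3+\varepsilon}$. Let $Y$ contain the repeated encodings of the satisfying assignments. Use the switch model with $A=A_0\cup Y$ and $B=B_0\cup Y$, where $\psi_A,\psi_B$ are 0/1-valued. Membership in $Y$ can be tested by decoding, so $C_a$ can be evaluated in polynomial time.

If the formula is satisfiable, then $A\cap B\ne\emptyset$. Otherwise $Y$ is empty and (4) applies. Lemma 3 gives the claimed gap.

It remains to maximize $c\cdot x$ over $A$ in polynomial time, whether or not the formula is satisfiable. The argument for $B$ is the same. For $t\in[-1,1]$, let $w(t)$ have $j$'th entry $+1$ if $\hat c_j\ge t$ and $-1$ otherwise. There are at most $N+1$ such words, and their average over uniform $t$ is $\hat c$.

Suppose that $x\in Y$ has larger value than every member of $A_0$. By Lemma 4, $\hat c\cdot x>r$, so $w(t)\cdot x>r$ for some $t$. Equivalently,

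$$H(w(t),x)<(N-r)/2\le(1/2-\eta)N.$$

Some block of $w(t)$ is therefore within relative distance $1/2-\eta$ of the codeword that $x$ repeats.

The solver list decodes every block of every word $w(t)$ and keeps the messages that satisfy the formula. It compares their repeated encodings with the best member of $A_0$. By the above, the best of these candidates is optimal over $A$. □

**Black-Box Solvers.** Hiding a random point gives a bound that does not depend on P≠NP. A *black-box algorithm* accesses $C_a$ only through queries, each an evaluation or a biased SSM call. The solver may return any minimizer, and the algorithm's other computation is unrestricted.

**Theorem 5.** *Let $q=2$, let $n$ be odd, and let $r$ be an integer with $1\le r\le n/4$. For every randomized black-box algorithm that makes at most $Q$ queries, there are an instance with $T=2$, $C_a\ge0$ and $C^*=g(1)$, and a solver for it, such that*

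$$\Pr\big[\text{the output costs less than }g(\beta-2r)\big]\le(Q+2)\,e^{-r^2/(2n)}.$$

**Proof:** Let the *reference model* be the 0/1-valued switch model for $A_0,B_0$, with any fixed solver. Draw $X$ uniformly from $\{\pm1\}^N$, and let the actual model use $A_0\cup\{X\}$ and $B_0\cup\{X\}$. Its optimum is $g(1)$. Its solver returns the reference answer whenever that answer is still a minimizer.

Fix the algorithm's random choices and consider its run on the reference model. This run does not depend on $X$. Put $\epsilon_0=e^{-r^2/(2N)}$, and note that $2^{-N}\le\epsilon_0$.

An evaluation at $(z,x)$ has a different answer in the actual model only if $x=X$, which has probability $2^{-N}$. Now consider a biased SSM call with vector $c$. The two models differ only by lowering the costs of $(0,X)$ and $(1,X)$. If $\hat c\cdot X\le r$, Lemma 4 shows that these states are no better than some $(0,a)$ and $(1,b)$ with $a\in A_0$ and $b\in B_0$. The reference answer then remains a minimizer. By Hoeffding's inequality, $\Pr[\hat c\cdot X>r]\le\epsilon_0$.

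So the two runs coincide except with probability at most $Q\epsilon_0$. The two output states of the reference run involve $X$ with probability at most $2\epsilon_0$. Outside these events, the output has the same cost in both models. By Lemma 3 and (4), that cost is at least $g(\beta-2r)$. Averaging over the algorithm's random choices gives a fixed $X$ for which the stated bound holds. □

For binary counting-transition models, Theorem 1 attains ratio $(n+1)/2$ with polynomially many queries. By Theorem 5, ratio $n/2-\omega(\sqrt{n\log n})$ requires superpolynomially many, and ratio $(1/2-\varepsilon)n$ requires $2^{\Omega(n)}$.

## 6 Related Work

The SSM problem, SSM-DP, and counting-transition models are due to Fern [2005]. His hardness proof reduces from grid Potts models, with one time step per grid column, and concerns exact inference.

Counting transitions also appear in multistage optimization. Gupta *et al.* [2014] proved $n^{1-\varepsilon}$ inapproximability for multistage perfect matching with a constant number of stages. Bampis *et al.* [2018] obtained such a bound for two stages and bipartite graphs. Our lower bounds are linear and have the optimal constant, but they concern Fern's general problem and do not apply to matchings. Bampis *et al.* [2019] round linear programs for particular multistage problems. Chimani *et al.* [2021] use a solver that can prefer chosen elements, which resembles biased SSM. Their objective is to maximize the overlap of optimal per-stage solutions. We know of no earlier determination of the thresholds in Table 1.

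Several of our tools are standard. Relaxing disagreement to the total variation distance between marginals is familiar from metric labeling [Kleinberg and Tardos, 2002]. The use of Label Cover for Hamming-distance problems goes back to Arora *et al.* [1997], and Theorem 3 encodes labels by the long code [Bellare *et al.*, 1998]. Kumar and Sivakumar [1999] introduced the encoding of NP witnesses by list-decodable codes. Guruswami and Rudra [2008] obtained the exponent $2/3$ for approximating such witnesses, a problem studied further by Sheldon and Young [2013]. In those coding arguments the decoder proves hardness, whereas in Theorem 4 it implements the efficient solver.

Our results leave a lower-order gap between Theorems 1 and 4. They also do not cover non-concave transition costs. Finally, our hard instances are not restricted to the Horn constraints of Fern's application, for which better ratios may be possible.
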